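# The facet-defining mod-2 cuts of the symmetric traveling salesman polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mod-$k$ cuts are Chvátal-Gomory cuts whose multipliers are multiples of $1/k$. Caprara, Fischetti and Letchford showed that the maximally violated ones can be separated in polynomial time for the *Traveling Salesman Problem* (TSP), and asked for the structure of those that define facets. We answer this question for $k=2$ and the subtour formulation of the symmetric TSP. Apart from the constraints of the formulation, the facets defined by mod-2 cuts correspond one-to-one, up to a global change of sign, to signed trees satisfying four local conditions. Hence one can decide in polynomial time whether a mod-2 cut with given multipliers defines a facet. For the symmetric TSP and every $k$, we also prove that 0-node lifting turns a mod-$k$ cut into a mod-$k$ cut or into an inequality implied by the formulation.

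**Key words.** integer programming – Chvátal-Gomory cuts – facets – symmetric traveling salesman problem

## 1. Introduction

Cutting-plane algorithms for the *Symmetric TSP* (STSP) use two kinds of inequalities. Those of the first kind follow a combinatorial template and are known to define facets. The main example is the class of comb inequalities [6, 9], whose separation was recently shown to be NP-hard [8].

Those of the second kind are specified by an arithmetic derivation. The main example is the class of $\{0,\frac12\}$-cuts, or mod-2 cuts [4]. Caprara, Fischetti and Letchford [5] showed that a maximally violated mod-$k$ cut can be found by solving a system of congruences. Their algorithm, however, says little about the shape or the strength of the cut it returns. They found by computer a facet-defining mod-2 cut outside the classes they had examined, and proposed the structure of the facet-defining mod-$k$ cuts as a subject for further research. They also asked whether the usual lifting operations preserve the property of being a mod-$k$ cut.

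Several families of facet-defining mod-2 cuts are known. Besides combs, there are the extended combs of Naddef and Rinaldi [12]; see [5]. Letchford [10] introduced the domino-parity inequalities, a subclass of the mod-2 cuts, among which Boyd, Cockburn and Vella [2] found new facets. The work closest to ours is that of Naddef [11], who gave necessary conditions for a domino-parity inequality to define a facet, and of Naddef and Wild [14], who proved that the resulting inequalities with nested dominoes do so. In the language of this paper, nested dominoes are blocks of degree three. As far as we know, no description of all mod-2 facets has been given.

In this paper we give one. A facet-defining mod-2 cut is encoded by a tree in which the cities are placed and given signs. Four local conditions single out the trees that yield facets, and different trees yield different facets. Thus we obtain for the mod-2 cuts of the STSP what Pulleyblank and Edmonds [15] obtained for the blossom inequalities of a matching polytope. We also settle the lifting question of [5] for 0-node lifting in the symmetric case, for all $k$.

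Section 2 introduces signed trees and states the classification. Sections 3 and 4 prove that its conditions are necessary and sufficient. Section 5 proves uniqueness and derives some consequences. Lifting is treated in Sect. 6, and Sect. 7 lists what remains open.

## 2. Mod-$k$ cuts and signed trees

Let $G=(V,E)$ be the complete graph on $n\ge5$ *cities*. We use $\delta(S)$, $E(S)$ and $E(A:B)$ in the usual sense, and write $\chi_Q$ for the incidence vector of $Q\subseteq E$. The degree equations $x(\delta(v))=2$ define the affine hull $\mathcal A$ of the STSP polytope [9]. Affine functions that agree on $\mathcal A$ are identified. For $\emptyset\ne S\subsetneq V$, the slack of the *subtour elimination constraint* (SEC) is
$$s_S:=|S|-1-x(E(S))=\tfrac12x(\delta(S))-1 .$$
It depends only on the cut $\delta(S)$. It vanishes identically if $|S|\in\{1,n-1\}$, and the cut is then called *trivial*. The functions $x_e$ and $s_S$, and the facets they define, are called *basic*.

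**Lemma 1.** *Let $g\in Z^E$, and let $g^Tx$ be constant modulo $k$ on the integer points of $\mathcal A$. Then, for each city $v$, the value of $g_{uv}+g_{vw}-g_{uw}$ modulo $k$ does not depend on $u$ and $w$. Moreover, there are integers $y_v$ and $\varepsilon$ such that $g_{uv}\equiv y_u+y_v+\varepsilon \pmod k$ for all edges.*

*Proof.* Adding $+1,-1,+1,-1$ around the cycle $v,w,u,w'$ preserves the degree equations. So replacing $w$ by $w'$ does not change the value. For the second claim, let $\varepsilon$ be the value at a fixed city $r$, and put $y_r:=0$ and $y_v:=g_{rv}-\varepsilon$ for $v\ne r$. □

Consider a function
$$\sigma=\sum_e\mu_ex_e+\sum_S\mu_Ss_S \tag{1}$$
with nonnegative integer multipliers, and let $\nu(\sigma)$ be the sum of the multipliers of the nontrivial cuts. Suppose that $\sigma\equiv\theta\pmod k$ at all integer points of $\mathcal A$, where $1\le\theta<k$. Then $\sigma\ge\theta$ is valid, and we call it a *mod-$k$ cut*.

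This is the definition of [5] in slack form. Indeed, a Chvátal-Gomory cut with multipliers $\mu/k$ has slack $(\sigma-\theta)/k$. Conversely, Lemma 1 supplies the multipliers of the degree equations, once $\varepsilon$ has been cancelled by a multiple of the trivial SEC on $V\setminus\{r\}$. We allow multipliers $\mu\ge k$; reducing them modulo $k$ can only strengthen the cut.

As remarked in [5], the cuts in (1) can be assumed not to cross. If $S$ and $S'$ cross, substitute
$$s_S+s_{S'}=s_{S\cap S'}+s_{S\cup S'}+x(E(S\setminus S':S'\setminus S)).$$
This leaves the function unchanged, does not increase $\nu$, and decreases $\sum_S\mu_S|\delta(S)|$.

A *signed tree* $T$ is a tree whose nodes are properly two-coloured into *sites* and *blocks*, together with an assignment of a site and a sign $h(v)\in\{+,-\}$ to every city $v$. Each leaf must be a site holding at least one city. The edges of $T$ are called *links*, and $L$ denotes their number. Each link $\ell$ defines a cut of $G$, with slack $s_\ell$.

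Let $d(u,v)$ be half the number of links between the sites of $u$ and $v$. Define $c_{uv}$ as that one of $d(u,v)$ and $d(u,v)+1$ which is even if $h(u)=h(v)$, and odd otherwise. The edge $uv$ is *bad* if $c_{uv}=d(u,v)+1$, and $F$ is the set of bad edges. Then
$$\sigma_T:=c^Tx-L=x(F)+\sum_\ell s_\ell .$$
The edges with odd $c_{uv}$ form a cut, so $\sigma_T\equiv L\pmod 2$ at the integer points of $\mathcal A$. For odd $L$ we obtain the mod-2 cut $\sigma_T\ge1$, that is, the *tree inequality*
$$c^Tx\ge L+1. \tag{2}$$

A site is *inner* if it is not a leaf, and a link is *inner* if its site is inner.

**Theorem 1.** *Let $\sigma=x(F)+\sum_{S\in\mathcal L}s_S\ge1$ be a mod-2 cut, where $\mathcal L$ is a cross-free family of distinct nontrivial cuts. Then $\sigma=\sigma_T$ for a signed tree $T$ with $L$ odd, whose nontrivial links correspond to $\mathcal L$. Every inner link is nontrivial, every block has degree at least three, and every inner site has at least three links and cities altogether.*

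*Proof.* Represent $\mathcal L$ in the standard way [7] by a tree with the cities at its nodes, each node having at least three links and cities altogether. Choose one of its two colourings, and move every city held by a block to a new leaf attached to that block.

Let $F_0$ be the set of bad edges when all signs are $+$. Then $x(F)-x(F_0)$ has constant parity. By Lemma 1, $F\triangle F_0$ is a (possibly empty) cut or the complement of one. If $I$ is the set of moved cities, switching to the other colouring changes $d(u,v)$ by $1-|I\cap\{u,v\}|$. It therefore changes $F_0$ by the complement of a cut. So $F\triangle F_0=\delta(H)$ for one of the colourings, and it remains to reverse the signs on $H$. □

Let $L$ be odd. A link is *odd* if its removal leaves two components with an odd number of nodes each. Every node is incident with an odd number of odd links, and the link of a leaf is odd. A *tooth* is a block of degree three adjacent to two leaves. We call $T$ *admissible* if $L$ is odd and the following conditions hold.

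- **(T1)** The cities of each leaf have a common sign.
- **(T2)** Every node other than a leaf has degree at least three.
- **(T3)** If a block has $P$ positive leaves, $M$ negative leaves and $f$ odd inner links, then $|P-M|\le\max\{f-3,0\}$.
- **(T4)** An inner site with only one odd link holds no city, and that link does not end in a tooth.

Since $P+M+f$ is odd, (T3) says that either $f=1$ and $P=M$, or $f\ge3$ and $|P-M|\le f-3$. A condition of the same form appears in the work of Balas and Fischetti [1] on the SD-inequalities of the asymmetric TSP.

**Theorem 2.** *The tree inequality of every admissible signed tree defines a nonbasic facet of the STSP polytope. Every nonbasic facet defined by a mod-2 cut arises in this way from an admissible signed tree, which is unique up to reversing all signs.*

For example, one inner site surrounded by $t\ge3$ teeth, $t$ odd, gives a comb inequality with right-hand side $3t+1$. If these blocks may have any equal number of positive and negative leaves, we recover the derivation of the extended combs in [5]. These are all the admissible trees with one inner site.

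As a further example, join one block to three sites, give each site two teeth, and put one city in each leaf. This yields a facet $c^Tx\ge22$ on 12 cities. The coefficients are 1 within a tooth, 2 or 3 between teeth of the same site, and 3 or 4 otherwise.

## 3. Necessary conditions

We first introduce some terminology for signed trees with $L$ odd.

Removing a link leaves a *site branch* and a *block branch*, named after the end of the link they contain, which is their *root*. We identify a branch with its set of cities. The branches of an inner link are called *inner*. A site branch is *even* or *odd* according to its number of links. The complementary block branch is given the opposite parity. Thus the site branch is even exactly when the link is odd.

The *sign of a city $u$ in a branch* is $h(u)$, reversed once for each block between $u$ and the site of the defining link. We write $X^+$ and $X^-$ for the two sign classes of a branch $X$. An edge between complementary branches is bad exactly when its ends have different signs.

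The *members* of a node are the branches rooted at its neighbours and not containing it, together with the single cities it holds. A city counts as an even member. The members partition $V$, and:

- an edge between two members of a site is bad exactly when its ends have different signs;
- an edge between two members of a block is bad exactly when its ends have equal signs.

A block has exactly $f$ even inner members. The *parts* of a branch are those members of its root that it contains.

For a site branch $X$, let $D_X$ be $x(F\cap E(X))$ plus the slacks of the links inside $X$, and put
$$\tau_X:=D_X+x(E(X^+:V\setminus X)).$$
This is the function of the signed tree obtained by keeping $X$ and placing all other cities at its root with sign $-$. So $\tau_X$ has the parity of $X$ at the integer points of $\mathcal A$.

A *route* of a branch $X$ is a Hamiltonian path on $X$ that visits the cities of each branch contained in $X$ consecutively. Its *cost* is its number of bad edges, and it is *free* if the cost is 0. A single city is its own free route. A tour is *tight* if $\sigma_T=1$, and *regular* if it crosses every link exactly twice. A regular tour has an odd number of bad edges. Hence it is tight as soon as it has at most two.

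**Lemma 2.** *The ends of a route of $X$ have different signs if and only if its cost and $X$ have different parities.*

*Proof.* Join the route to a route of the complementary branch. For the site branch, the claim follows from the parity of $\tau$ on this tour. For the block branch it then follows because the tour has an odd number of bad edges. □

**Theorem 3.** *Every nonbasic facet $\Phi$ defined by a mod-2 cut is defined by an admissible signed tree.*

*Proof.* Choose a mod-2 cut $\sigma\ge1$ defining $\Phi$ with $\nu(\sigma)$ minimum. If $\sigma-1$ is a sum of functions that are nonnegative on all tours, each nonzero term defines $\Phi$. So we may uncross and reduce the multipliers modulo 2, and assume that $\sigma=\sigma_T$ as in Theorem 1. Moreover:

(a) every edge lies in a tight tour;

(b) every nontrivial cut is crossed more than twice by some tight tour;

(c) $\sigma-1$ is not a sum of a nonnegative constant, basic functions, and functions $\sigma'-1$ of mod-2 cuts with $\nu(\sigma')<\nu(\sigma)$.

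Suppose that a leaf $X$ holds both signs. Then $\sigma$ contains the terms $s_X+x(E(X^+:X^-))=1+s_{X^+}+s_{X^-}$, contradicting (c). This proves (T1).

Every even inner site branch $X$ contains both signs. Otherwise, collapsing $X$ to a leaf would give the mod-2 cut $\sigma-D_X\ge1$ with smaller $\nu$, again contradicting (c).

Next consider a block, and assume by symmetry that $P\ge M$. Let $F^+$ be the set of edges joining positive cities of different members, and define $F^-$ similarly. Counting the ends of the edges between members gives
$$x(F^+)-x(F^-)=\sum_X\big(x(E(X^+:V\setminus X))-1-s_X\big),$$
where $X$ ranges over the members. Also $\sigma=x(F^+)+x(F^-)+\sum_X(D_X+s_X)$. Hence $\sigma=2x(F^-)+\sum_X(\tau_X-1)$, that is,
$$\sigma=(P-M-f)+2x(F^-)+2\sum_{X\text{ positive leaf}}s_X+\sum_{X\text{ even inner}}\tau_X+\sum_{X\text{ odd}}(\tau_X-1). \tag{3}$$
For odd $X$, the inequality $\tau_X\ge1$ is a mod-2 cut with smaller $\nu$. By (c), the odd number $P-M-f$ is therefore negative.

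Suppose that it equals $-1$ and that $f\ge2$. Take an edge between positive cities of two even inner members. On any tour through this edge, both functions $\tau_X$ are positive and even, so (3) gives $\sigma\ge3$. This contradicts (a), and (T3) follows.

Finally, consider an inner site with only one odd link. It has exactly one odd member $X$, and it has an even block branch $Y$ as a member. By (T3), $Y$ has an even inner part, so $Y$ contains both signs. Some edge between $X$ and $Y$ is therefore bad. A tight tour through a bad edge is regular and has no other bad edge. Hence $X$ has a free route, and contains both signs by Lemma 2.

Suppose that the site holds a city, say a positive one. Take a tight tour through an edge between $X^+$ and $Y^-$. From this edge on, it traverses all even members by free routes, joined by edges that are not bad. All ends of these routes are then negative, which is impossible. So the site holds no city and has degree at least three. All other inner sites have at least three odd links, so (T2) holds.

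Suppose that $X$ consists of two leaves, which have opposite signs by (T3). By (b), some tight tour has $s_X=1$. It has no bad edge and crosses all other links twice. It therefore passes from one leaf to the other through free routes of even members of the site. Such a path cannot change sign. This proves (T4). □

## 4. Facet-defining tree inequalities

Throughout this section $T$ is admissible. An *arrangement* is a concatenation of free routes of distinct members of one node. Lemma 3 below shows that an inner member can be entered with either sign. Arrangements without bad edges are then governed by two rules.

*At a site*, an odd member reverses the current sign and an even member preserves it. Inner members can be taken in any order. Any cities of the site can be *absorbed* by an odd member, by appending the positive ones to its positive end and the negative ones to its negative end.

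*At a block*, the signs of the even members must alternate. Odd members, suitably directed, can be inserted anywhere.

Fix an even inner member $q$ of a block. Give the sign $+$ to any $(f-1-P+M)/2$ of the other even inner members, and $-$ to the rest. By (T3) this is possible, and both signs are used if $f\ge3$. The two signs now occur equally often among the even members other than $q$. We call this a *balanced signing*. The members other than $q$ can then be grouped into *units*, each an odd member or a pair of even members of opposite signs. Any nonempty set of units has a free arrangement with ends of opposite signs.

**Lemma 3.** *Let $X$ be an inner branch.*

(a) *$X$ contains both signs, and each of its cities is an end of a free route.*

(b) *Call two cities of the same sign adjacent if they are the ends of a route of cost 0, for even $X$, or of cost 1, for odd $X$. Unless $X$ consists of two leaves, each sign class is connected.*

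(c) *If $X$ is even, it has a route of cost 1.*

*Proof.* We use induction on the size of the branch. If the root is a site holding cities, then $X$ has at least two odd parts by (T4).

(a) Let $u$ lie in the part $Y$, with sign $\alpha$ there. At a site, let an odd part other than $Y$ absorb the cities of the site other than $u$, if there are any. Start at $u$, traverse $Y$, and take the remaining parts in any order.

At a block with $X$ odd, let $q$ be the complement of $X$. Choose a balanced signing in which $Y$, if even, has sign $\alpha$. At a block with $X$ even, let $q$ be an even inner part, equal to $Y$ if possible. Give it sign $\alpha$ and balance the others. In both cases the even parts can be ordered to alternate starting from $\alpha$, and $Y$ can be put first.

An odd $X$ now contains both signs by Lemma 2. An even $X$ contains both because it has an inner part.

(b) Unless $X$ consists of two leaves, each sign occurs in at least two parts. This is clear if there are two inner parts. Otherwise the root is a block with $f=1$ and $P=M\ge1$, and it is again clear. So it suffices to connect cities $u\in Y$ and $u'\in Y'$ of the same sign $\alpha$ in different parts.

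At a site, suppose first that the cities of the site other than $u,u'$ are absent or can be absorbed by an odd part other than $Y,Y'$. Arrange the parts from $Y$ to $Y'$, reversing the current sign by one bad edge if $X$ is odd. This gives a route from $u$ to $u'$. In the remaining case $Y$ and $Y'$ are the only odd parts. If the site holds a city of sign $\alpha$, both $u$ and $u'$ are adjacent to it by the first case. If not, all other parts fit between $Y$ and $Y'$.

At a block with $X$ even, choose a signing in which $\alpha$ has an excess of one, and in which $Y$ and $Y'$, if even, have sign $\alpha$. The alternating order gives a free route from $u$ to $u'$.

If $X$ is odd and $f\ge3$, take a balanced signing and change one inner part from $-\alpha$ to $\alpha$. At least two inner parts now have sign $\alpha$, so we may assume that $Y$ and $Y'$, if even, have this sign. The order $\alpha,\alpha,-\alpha,\alpha,\dots,-\alpha,\alpha$ gives a route of cost 1.

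If $X$ is odd and $f=1$, then $Y$ and $Y'$ lie in different units. Put these first and last. Traverse the last unit from $-\alpha$ to $\alpha$, and all others from $\alpha$ to $-\alpha$. The cost is again 1.

(c) At a site, absorb the cities and reverse the current sign at one junction. At a block, join an even inner part $q$ by a bad edge to a free arrangement of the other parts. □

**Theorem 4.** *The tree inequality of an admissible signed tree defines a facet.*

*Proof.* Free routes of the two branches of an inner link can be joined in either way to give a tight tour. In particular, tight tours exist. Also, $\sigma_T$ is not constant on $\mathcal A$: take one city of each sign on each side of an inner link; the alternating sum of $c$ over the four crossing edges is $\pm2$.

Let $a^Tx$ be constant on the tight tours. We show that it equals $\lambda\sigma_T$ plus a constant, for some $\lambda$. A vector is *additive across a link* if its entries on that cut have the form $y_u+y_w$.

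*Step 1: for each inner link there is a $\lambda$ such that $a-\lambda\chi_F$ is additive across it.*

Let $X$ be the even branch and $Y$ the odd one. Let $w,z$ be the ends of a free route of $X$, of sign $\alpha$, and put $\Delta(u):=a_{uw}-a_{uz}$ for $u\in Y$. Reversing this route within a regular tight tour leaves the tour tight. Hence $\Delta$ agrees on the ends of any free route of $Y$, and on the ends of any route of cost 1 with both ends in $Y^\alpha$. By Lemma 3(b), $\Delta$ is constant on $Y^\alpha$, unless $Y$ consists of two leaves.

In that exceptional case, any $u,u'\in Y^\alpha$ are the ends of free routes $R,R'$ with the same other end. Interchanging $R$ and $R'$ gives $a_{uw}-a_{u'w}=a(R')-a(R)=a_{uz}-a_{u'z}$, and the same conclusion holds.

Every city of $Y^{-\alpha}$ is joined to $Y^\alpha$ by a free route, so $\Delta$ is constant on $Y$. Applying Lemma 3(b) to $X$, we can write
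$$a_{uw}=g_\alpha(u)+\beta(w)\qquad(u\in Y,\ w\in X^\alpha).$$

Now fix three routes of $X$: a free one with positive ends, a free one with negative ends, and one of cost 1. Let $R$ be any free route of $Y$, from $u\in Y^+$ to $v\in Y^-$. It forms a tight tour with each of the three, where in the last case ends of equal sign are joined. Consequently none of
$$a(R)+g_+(u)+g_+(v),\qquad a(R)+g_-(u)+g_-(v),\qquad a(R)+g_+(u)+g_-(v)$$
depends on $R$. By Lemma 3(a), $g_+-g_-$ is constant on $Y^+$ and on $Y^-$. Up to additive terms, $a_{uw}$ thus depends only on the signs of $u$ and $w$, which proves the claim.

*Step 2: $\lambda$ is the same for all inner links.*

For two inner links at a common node, choose one city of each sign in each of the two corresponding members. The alternating sum of $\chi_F$ over the four edges between them is $\pm2$. That of $a$ is $\lambda$ times as large, for the $\lambda$ of either link. The inner links form a subtree, so the claim follows.

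Put $a':=a-\lambda\chi_F$. It takes the same value on all regular tight tours.

*Step 3: $a'$ is additive across the link of each leaf $X$.*

Let $X$ have sign $\alpha$, let $u,u'\in X$ be distinct, and put $\Delta(w):=a'_{uw}-a'_{u'w}$ for $w\notin X$. By Step 1, $\Delta$ is constant on each inner member of the adjacent block. Moreover, $\Delta$ agrees on the two neighbours of $X$ in any regular tight tour, since $X$ can be traversed from $u$ to $u'$ or backwards.

Fix an even inner member $q$. Let $W\ne q$ be an inner member or a leaf of sign $-\alpha$, and let $w\in W^{-\alpha}$. A suitable balanced signing gives a free arrangement of the members other than $q$ that begins with $X$ and continues with $w$. Closing it through $q$ shows that $\Delta(w)$ is the value of $\Delta$ on $q$.

It remains to treat a city $w$ in another leaf of sign $\alpha$. Give $q$ the sign $\alpha$, balance the other members, and take a free arrangement of all members that begins with $X$ and ends at $w$. It closes to a tight tour. The other neighbour of $X$ in this tour lies in a member already treated. So $\Delta$ is constant.

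*Step 4: the structure of $a'$ at a node.*

Choose one representative city in each member of a node, and let $b(X,Y)$ be the entry of $a'$ between the representatives of $X$ and $Y$. By additivity, there is a function $\rho$ with $a'_{uw}=b(X,Y)+\rho(u)+\rho(w)$ for $u\in X$ and $w\in Y$. We claim that the node is *flat*, meaning that $b(X,Y)=y_X+y_Y$ for suitable numbers $y_X$.

Fix a member $q$, odd at a site and even inner at a block. Suppose that the other members have a free arrangement that begins with $Y$ and in which $Z\ne Y$ immediately precedes $W$. Unless the node is a leaf, close it through a free route of $q$ so that the edge from $q$ to $Y$ is bad. Reversing the segment from $Y$ to $Z$ gives a regular tour with at most two bad edges. Both tours are tight, so
$$b(Y,W)-b(Y,q)=b(Z,W)-b(Z,q). \tag{4}$$
At a leaf, (4) holds for all $Y,Z,W$, since its cities can be permuted freely in a regular tight tour.

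We show that for every $W\ne q$ there is a $Z$ such that the required arrangement exists for all $Y\notin\{q,Z,W\}$.

- At a site without cities, any order is possible.
- At a site with cities, choose $Z\ne q$ so that exactly one of $Z,W$ is odd. Their concatenation absorbs the remaining cities of the site, except $Y$. If $Y$ is not a city, it can be made to end with the required sign. If it is a city, a further odd member, which exists by (T4), corrects the sign when needed. The other members follow in any order.
- At a block, fix a balanced signing. If $W$ is odd, it can be inserted after any $Z$. If $W$ is even, take $Z$ even and of the opposite sign, and begin with $Y,Z,W$. If $Y$ is even with the sign of $Z$, insert between them a second member with the sign of $W$, which exists by balance.

By (4), the quantity $b(Y,W)-b(Y,q)-b(W,q)$ does not depend on $Y$. Being symmetric in $Y$ and $W$, it is constant. So the node is flat.

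It follows that $a'$ is a linear combination of the vectors $\chi_{\delta(v)}$ and the cuts of the links. We prove this by induction, for any tree with cities at its nodes and any vector that is additive across all links and flat at all nodes. For a single node it is flatness. Otherwise, let $S$ be the set of cities of a leaf, and let $r\in S$. Additivity and flatness give numbers $\pi_u$ and $\kappa$ with
$$a'_{uw}=\pi_u+a'_{rw},\qquad a'_{uu'}=\pi_u+\pi_{u'}+\kappa\qquad(u,u'\in S,\ w\notin S).$$
Subtract $\sum_{u\in S}\pi_u\chi_{\delta(u)}+\kappa\chi_{E(S)}$, which lies in the stated span. The remainder vanishes on $E(S)$ and treats all cities of $S$ like $r$. Apply the induction hypothesis after shrinking $S$ to $r$, moving $r$ to the neighbouring node, and deleting the leaf.

We have shown that, for suitable numbers $\kappa_\ell$,
$$a^Tx=\lambda\,x(F)+\sum_\ell\kappa_\ell s_\ell+\text{constant}. \tag{5}$$

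*Step 5: each nontrivial link $\ell$ has a tight tour with $s_\ell=1$.*

If $\ell$ is the link of a leaf of sign $\alpha$, split the leaf into two paths. Give an even inner member $q$ of the block the sign $-\alpha$ and balance the others. The paths and members can now be arranged in a cycle without bad edges.

If $\ell$ is inner, we split each of its branches into two free arrangements and join the four paths alternately, always at ends of equal sign. Call a path *odd* if its ends have different signs, and *even* otherwise.

- Suppose that $\ell$ is not odd. The block branch splits into an odd path and an even inner part, whose sign we may choose. Cutting a free route of the site branch between two parts gives an odd path and an even path. These four paths fit together.
- Suppose that $\ell$ is odd and its site has at least three odd links. The site branch splits into two odd paths. Cutting a free route of the block branch between two parts gives two odd paths, or two even paths of opposite signs. Both possibilities fit.
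- Suppose that $\ell$ is the only odd link of its site. By (T2) and (T4), the site branch splits into two even paths of any prescribed signs. If the block branch has at least two units, it splits into two odd paths. Otherwise it consists of two even parts. By (T3) and (T4) both are inner, so they can be given the same sign. Again both possibilities fit.

The tours of Step 5 have no bad edge and cross all other links twice. Comparing them with a regular tight tour in (5) gives $\kappa_\ell=\lambda$ for every nontrivial link. □

## 5. Uniqueness and recognition

Four cities can be paired in three ways. We call the corresponding three values $c_{uv}+c_{wz}$ their *quartet sums*. Adding degree equations to $c$ does not change the differences between these sums. For a mod-2 cut the differences are even, by the proof of Lemma 1.

**Theorem 5.** *The facet of an admissible signed tree $T$ is nonbasic, and determines $T$ up to reversing all signs.*

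*Proof.* For an inner link, take cities $u^+,u^-$ in the site branch and $w^+,w^-$ in the block branch, with the indicated signs. Put $A:=c_{u^+w^+}+c_{u^-w^-}$. The quartet sums are
$$A,\qquad c_{u^+w^-}+c_{u^-w^+}=A+2,\qquad c_{u^+u^-}+c_{w^+w^-}=A-j+i. \tag{6}$$
Here $j\ge1$ is the number of links separating $\{u^+,u^-\}$ from $\{w^+,w^-\}$, and $i$ is the number of bad edges among $u^+u^-$ and $w^+w^-$. By parity, the third sum is at most $A$.

It is smaller than $A$ if $u^+$ and $u^-$ lie in the same inner part of the site branch. Indeed, then either $j\ge3$, or $j=2$ and $u^+u^-$ is not bad. Thus some quartet has three different sums. This never happens for a basic function, so the facet is nonbasic.

Let an admissible $T'$, with bad set $F'$ and distance $d'$, define the same facet. Then $\sigma_{T'}-1=t(\sigma_T-1)$ with $t>0$. Both trees have only even quartet differences, including the difference 2, so $t=1$. The tree metric $d'$ satisfies the four-point condition [3]. Hence, if we subtract from each quartet sum of $c$ the number of its edges in $F'$, the maximum is attained at least twice.

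Applied to (6), this shows that every bad edge crossing an inner link lies in $F'$. It also shows that a non-bad edge crossing an inner link is not in $F'$, provided its end in the site branch lies in an inner part.

Any other bad edge $uv$ joins two cities of one inner site, or two leaves of the same sign $\alpha$ at one block. In the first case, take positive cities $w,z$ in two inner members of the site. In the second, take $w$ of sign $\alpha$ in an inner part of an even inner member, and $z$ of sign $-\alpha$ in a fourth member. In both cases the three quartet sums of $u,v,w,z$ are equal. We know that $wz\notin F'$, and that each of the other two pairings contains an edge of $F'$. Therefore $uv\in F'$.

So $F\subseteq F'$, and $F=F'$ by symmetry. Thus $d$ and $d'$ have the same quartet differences. These determine the nontrivial cuts of a tree: a cut is defined by a link exactly when, for any two cities on each side, the pairing within the sides has the strictly smallest sum. By (T2), both trees arise from this family of cuts by the construction of Theorem 1. In that construction, $F$ determines the colouring, and determines the signs up to a global reversal. □

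Theorems 3, 4 and 5 together prove Theorem 2.

**Corollary 1.** *Given the multipliers $\mu\in\{0,1\}$ of an STSP mod-2 cut, one can decide in polynomial time whether it defines a facet.*

*Proof.* First test whether $\sigma-1$ is a positive multiple of a nonzero basic function; these define facets [9]. For $x_e$, try all edges. For $s_S$, let $g$ be the coefficient vector of $\sigma$ and fix a city $r$. The only candidate $S\not\ni r$ consists of the ends of the pairs $uw$ maximizing $g_{ur}+g_{rw}-g_{uw}$.

Otherwise uncross, which takes at most $n^2\nu(\sigma)$ steps, reduce modulo 2, and build the tree of Theorem 1. If the reduced function is not equivalent to the given one, answer no. If the tree is admissible, answer yes.

In the remaining case, the proof of Theorem 3 either excludes a nonbasic facet or gives a decomposition as in (c), with $O(n)$ cuts $\sigma'$ of smaller $\nu$. Continue with one for which $\sigma'-1$ is a positive multiple of $\sigma-1$, and answer no if there is none. □

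**Corollary 2.** *The extended combs are the only nonbasic facet-defining mod-2 cuts of the STSP if and only if $n\le11$. Moreover, no fixed nesting depth of the SEC's suffices to derive all facet-defining mod-2 cuts.*

*Proof.* In an admissible tree, every block branch has at least two cities, so every inner site branch has at least four. An even block branch contains an even inner part and a unit, so it has at least six. An odd site branch contains three odd parts or an even block branch, so it also has at least six.

If there are two inner sites, some block has two inner members. Either $f\ge3$ there, or the block has an even inner member, an odd member and a further unit. In both cases $n\ge12$. For $n\ge12$, take the example of Sect. 2 and add cities to a leaf. By Theorem 5, it is not an extended comb.

Replacing the two leaves of a tooth by two sites with two teeth each preserves admissibility. Repeating this gives facets with arbitrarily large quartet differences. Any other mod-2 derivation of such a facet multiplies these differences by a positive integer, since one of them equals 2. On the other hand, a nested derivation of depth $j$ with $\mu\in\{0,1\}$ has coefficients between $-j$ and 1. Its differences are therefore at most $2j+2$. □

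In particular, the 12-city example found by computer in [5] is as small as possible.

## 6. Mod-$k$ cuts and 0-node lifting

By adding degree equations, any inequality can be put in *tight triangular form* $c^Tx\ge c_0$, in which $\min_{u,w}(c_{uv}+c_{vw}-c_{uw})=0$ for every city $v$ [13]. *0-node lifting* replaces each city $v$ by a nonempty set $Q_v$. Edges between $Q_u$ and $Q_v$ receive the coefficient $c_{uv}$, edges within $Q_v$ receive 0, and $c_0$ is unchanged.

Corollary 1 of [5] shows that this operation preserves mod-$k$ cuts when certain multipliers, computed from the given derivation, are nonnegative. We remove this hypothesis by changing the derivation.

**Theorem 6.** *For every $k\ge2$, an inequality obtained from an STSP mod-$k$ cut by 0-node lifting is a mod-$k$ cut, or is implied by the degree equations, SEC's and nonnegativity constraints.*

*Proof.* In this proof, a tree has cities at its nodes, at least one in each leaf, and no colours or signs. Let $D(u,v)$ be the number of links between $u$ and $v$. The tree *fits* $g\in Z^E$ if all entries of $g-D$ are nonnegative and even.

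Uncross the given cut $\sigma\ge\theta$, and represent each of its cuts $S$ by $\mu_S$ consecutive links. We obtain a tree with $L$ links that fits $\gamma:=D+2\mu$, and the cut reads $\gamma^Tx\ge2L+2\theta$. All triangles have even $\gamma$-length. So the tight triangular form is
$$c=\gamma+\sum_vp_v\chi_{\delta(v)},\qquad c_0=2\Big(L+\theta+\sum_vp_v\Big),$$
with integers $p_v$.

We claim that some tree with $L'\ge L+\sum_vp_v$ links fits $c$. If $p_v>0$, move $v$ to the end of a new pendant path with $p_v$ links. The negative $p_v$ are then treated one unit at a time, losing at most one link each time. Suppose that the current tree fits $g+\chi_{\delta(v)}$, where $g$ is $c$ plus a nonnegative combination of degree vectors. Then $g$ is nonnegative and satisfies the triangle inequality.

If $v$ is the only city of a leaf, delete the leaf and move $v$ to its neighbour. Otherwise, consider the balls of radius $g_{uv}$ around the cities $u\ne v$. They intersect pairwise, since $D(u,w)\le g_{uw}\le g_{uv}+g_{vw}$. By the Helly property of subtrees they have a common node, and we move $v$ there. The numbers $g_{uv}-D(u,v)$ are now nonnegative and all have the same parity. If they are odd, move $v$ on to a new pendant leaf. In each case the new tree fits $g$, which proves the claim.

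Place all of $Q_v$ at the node of $v$. The resulting tree fits the lifted vector $\tilde c$. So the lifted inequality reads $\sigma'\ge\theta'$, where
$$\sigma':=\tfrac12(\tilde c-D)^Tx+\sum_\ell s_\ell,\qquad \theta':=\tfrac12c_0-L'\le\theta .$$
If $\theta'\le0$, it is implied by the formulation. Otherwise it is a mod-$k$ cut, provided that $\tilde c^Tx\equiv c_0\pmod{2k}$ at all integer solutions of the lifted degree equations.

The corresponding congruence holds for $c$. By Lemma 1 and tight triangularity, $c_{uv}+c_{vw}\equiv c_{uw}\pmod{2k}$ for all distinct $u,v,w$. Fix a city $r$, and put $\pi_r:=0$ and $\pi_v:=c_{rv}$ for $v\ne r$. Then $c_{uv}\equiv\pi_u+\pi_v$. Adding two triangle congruences gives $2\pi_v\equiv0$. Give every city of $Q_v$ the value $\pi_v$. Then every coefficient of $\tilde c$ is congruent to the sum of the values at its ends. The degree equations now give $\tilde c^Tx\equiv0$, and likewise $c_0\equiv0$, modulo $2k$. □

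## 7. Conclusions

We have determined all facets of the symmetric traveling salesman polytope that are mod-2 cuts of the subtour formulation. The nonbasic ones are the tree inequalities of admissible signed trees, and each occurs exactly once up to a global change of sign. Hence any mod-2 cut returned by the separation algorithm of [5] can be tested for the facet property in polynomial time. We have also shown that 0-node lifting never requires a different modulus in the symmetric case.

The classification does not cover $k\ge3$ or the asymmetric TSP, and Theorem 6 does not cover edge cloning. The resemblance between (T3) and the condition of [1] suggests that the asymmetric mod-2 facets may have a similar description. It would also be useful to know whether a maximally violated facet-defining mod-2 cut can be found in polynomial time whenever one exists.
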